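# Near-optimal alignment of noisy heterogeneous images by a single cross-correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Transport metrics are used in image alignment because correlation with the reference is sensitive to deformations. We show that, for deformations bounded in the earth mover's distance, it is enough to change the template. Suppose that a known nonnegative reference on an $L\times L$ polar grid is observed after a rotation, a deformation of size at most $\delta$, and independent Gaussian pixel noise of level $\sigma$. We construct one template whose cross-correlation separates, with a prescribed error probability, every pair of rotations that any test could separate at deformation size $O(\delta\log L/\sqrt\varepsilon)$ and noise level $(1+\varepsilon)\sigma$. The template is found once per reference by a convex program, and each image then costs $O(L^2\log L)$ operations. The logarithmic loss is necessary for a single correlation. The same method shows that any $N$ points in a finite-dimensional normed space admit affine scores whose maximizer is always an $O(\log N)$-approximate nearest neighbor. For every $p$-Wasserstein distance and fixed $\eta>0$, a bank of templates makes both losses constant at a cost of $O(L^{2+\eta})$ operations per image.

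## 1 Introduction

Images in cryogenic electron microscopy (cryo-EM) differ from their reference by an unknown pose, by a deformation, and by noise. Cross-correlation with the reference is fast and handles Gaussian noise well, but it ignores deformation. The Wasserstein distance measures deformation, but it is expensive and ignores noise.

Shi, Singer and Verbeke [1] removed the expense by passing to the sliced Wasserstein distance, which they minimize over rotations in $O(L^2\log L)$ operations. Their experiments show the remaining difficulty: transport wins on shifted and moderately noisy images, while correlation wins on centered and very noisy ones. They ask for a method that is robust to deformation and noise together.

In this work, we compare fast alignment with the best possible procedure, for every reference and every level of deformation and noise. We find that one ordinary correlation comes close to this benchmark, provided that the reference is replaced by a suitably designed template. Section 2 gives the algorithm, Section 3 the guarantees and a matching lower bound, and Section 4 the limitations. The proofs are in the Appendix.

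### 1.1 Problem setup

Let $\Omega$ be a finite metric space of pixels. An *image* is a probability vector on $\Omega$, and $\mathcal P$ is the set of images. For nonnegative vectors of equal mass, $W_p$ denotes the $p$-Wasserstein distance, $1\le p\le\infty$. By Kantorovich–Rubinstein duality, $W_1(f,g)=\|f-g\|_W$, where

$$\|a\|_W=\max\{\langle\varphi,a\rangle:\operatorname{Lip}(\varphi)\le1\}$$

is a norm on the space $X_0$ of vectors with sum zero.

We are given references $f_1,\dots,f_N\in\mathcal P$, one for each of $N\ge2$ *poses*. For an unknown pose $i$ and an unknown image $g$, we observe

$$Y=Hg+\sigma Z,\qquad W_p(g,f_i)\le\delta. \tag{1}$$

Here $\delta\ge0$ and $\sigma>0$ are known, and $Z$ is a standard Gaussian vector independent of $g$. The matrix $H$ is known and diagonal, which allows unequal pixel areas and noise variances. We take $p=1$ unless stated otherwise.

Our main example is **rotational alignment**. The pixels form the polar grid

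$$\Omega_L=\{(a/L)e^{2\pi\mathrm i b/L}:1\le a\le L,\ b\in\mathbb Z_L\},$$

and $R_\theta$ shifts $b$ by $\theta\in\mathbb Z_L$. The references are $f_\theta=R_\theta f$, so $N=L$, and $H$ commutes with the rotations.

**The benchmark.** Fix an error level $\alpha\in(0,1/2)$ throughout. Define $q>0$ by $\Phi(-q)=\alpha$, where $\Phi$ is the standard normal distribution function. Let

$$\Delta_\delta(f,f')=\min\{\|H(g-g')\|_2:\ g,g'\in\mathcal P,\ W_p(g,f)\le\delta,\ W_p(g',f')\le\delta\}.$$

We call a pair of poses $(i,j)$ **$(\delta,\sigma)$-resolvable** if

$$\Delta_\delta(f_i,f_j)\ge2\sigma q. \tag{2}$$

If (2) fails, apply the Neyman–Pearson lemma to the minimizing $g,g'$. It shows that every test between $i$ and $j$ errs with probability greater than $\alpha$ on one of these two images, however much computation it uses.

Let $\ell$ be any pseudometric on the poses, such as the angular error. We say that *accuracy $r$ is attainable at $(\delta,\sigma)$* if some estimator $\hat\imath$ satisfies $\mathbb P\{\ell(\hat\imath,i)>r\}\le\alpha$ for all $i$ and $g$ in (1). Such an estimator gives a test between any two poses more than $2r$ apart. Hence

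$$\text{accuracy } r \text{ is attainable}\ \Longrightarrow\ \text{all pairs with }\ell(i,j)>2r\text{ are resolvable.} \tag{3}$$

### 1.2 Related works

Fast robust alignment usually replaces the Wasserstein distance by a surrogate. Examples are the sliced distance in two and three dimensions [1, 2], scale-space metrics [3], and the wavelet earth mover's distance [4]. These works bound the change of the surrogate under perturbations of the image. They do not compare the resulting pose with that of the best estimator. In general, sliced distances control the Wasserstein distance only with a Hölder exponent [5]. For noiseless data, the planar earth mover's distance embeds in $\ell^1$ with logarithmic distortion [6], and alignment of point sets in Wasserstein distance is studied in [7, 8].

Robust matched filters for detecting one signal are classical [9], and tests between two Wasserstein balls are studied in [10]. The closest statistical result is that of Goldenshluger, Juditsky and Nemirovski [11], who combine optimal tests between pairs of convex hypotheses. Their method needs a different filter for each pair. For rotations, this amounts to $O(L)$ correlations per image. We replace all these filters by the differences of $N$ templates.

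Our main tool comes from electrical networks. For undirected graphs on $N$ vertices, Schild, Rao and Srivastava [12] bounded the entrywise absolute value of the transfer-current matrix by $O(\log^2N)$ in operator norm. Gurel-Gurevich, Nachmias and Sachdeva [13] obtained the sharp order $\log N$. We need a version for directed graphs, which we prove in Lemma A.2. The heat-flow and entropy argument there is adapted from [13].

## 2 This work

We assign to each pose an affine score

$$S_i(Y)=\langle\psi_i,Y\rangle+b_i$$

and return a pose with the largest score. Least-squares matching is the choice $\psi_i=Hf_i$, $b_i=-\frac12\|Hf_i\|_2^2$. We change only the templates $\psi_i$ and the offsets $b_i$.

### 2.1 Contributions of our work

- For $W_1$ deformations, one template per pose matches every pairwise test, up to a factor $1+\varepsilon$ in the noise and $O(\log N/\sqrt\varepsilon)$ in the deformation (Theorem 3.1).
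- Without noise, affine scores find an $O(\log N)$-approximate nearest reference in any norm, with no tuning parameter (Theorem 3.2).
- The logarithm is necessary in both results, already for rotations of a planar image (Theorem 3.3).
- For rotational alignment and every $W_p$, a bank of templates makes both losses constant, at a cost arbitrarily close to linear in the exponent (Theorem 3.4).

### 2.2 Algorithm

Choose $\varepsilon\in(0,1/2]$ and set

$$\delta'=\frac{8\ln N}{\sqrt\varepsilon}\,\delta,\qquad\sigma'=(1+\varepsilon)\sigma.$$

Let $\mathcal E$ be the set of ordered pairs that are $(\delta',\sigma')$-resolvable. Membership in $\mathcal E$ is decided by the convex program that defines $\Delta_{\delta'}$. Writing $\psi_{ij}=\psi_i-\psi_j$, we find templates and offsets such that

$$\langle\psi_{ij},Hf_i\rangle+b_i-b_j\ \ge\ 1+\delta\operatorname{Lip}(H^\top\psi_{ij})+\sigma q\,\|\psi_{ij}\|_2\qquad\text{for all }(i,j)\in\mathcal E. \tag{4}$$

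This is a second-order cone feasibility problem of size polynomial in $N$ and $|\Omega|$. The Lipschitz term pays for deformation and the Euclidean term pays for noise.

It is not evident that (4) has a solution. Each pair has a good separating filter, but (4) requires filters that add up to zero around every cycle of poses.

### 2.3 Computation

**Fast computation over rotations.** Suppose that a finite group acts on the poses and, by isometries $R_\gamma$, on $\Omega$. Suppose also that $f_{\gamma i}=R_\gamma f_i$ and $HR_\gamma=R_\gamma H$. If $(\psi_i,b_i)_i$ solves (4), then so does $(R_\gamma^{-1}\psi_{\gamma i},b_{\gamma i})_i$. Averaging over the group gives a solution with $\psi_{\gamma i}=R_\gamma\psi_i$ and $b_{\gamma i}=b_i$.

For rotational alignment, the offsets are then all equal and can be dropped. One template $\psi$ remains:

$$S_\theta(Y)=\langle R_\theta\psi,Y\rangle=\sum_{a=1}^L\sum_{b\in\mathbb Z_L}\psi(a,b-\theta)\,Y(a,b). \tag{5}$$

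One FFT per ring and one inverse FFT give all $L$ scores in $O(L^2\log L)$ operations. Likewise, if a pose consists of a viewing direction and an in-plane rotation, we need one template and one offset per viewing direction.

**Cartesian data.** Pixels can be redistributed to polar cells by area overlap in $O(L^2)$ operations. This step, and rounding the true angle to the grid, each move mass by $O(1/L)$, which can be included in $\delta$. With $H$ normalizing for cell areas, white noise becomes Gaussian noise with covariance at most $\sigma^2I$. Our upper bounds on error probabilities use only this property of the noise.

## 3 Theory on the optimality of cross-correlation

**Theorem 3.1 (Deformation and noise).** *Let $p=1$, let $H$ be diagonal, and let $\delta',\sigma'$ be as in Section 2.2. For any references $f_1,\dots,f_N$, the system (4) has a solution. Every solution has the following properties, for all $i$ and $g$ in (1).*

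1. *If $(i,j)$ is $(\delta',\sigma')$-resolvable, then $\mathbb P\{S_j(Y)\ge S_i(Y)\}\le\alpha$.*
2. *Suppose that accuracy $r$ in some pseudometric $\ell$ is attainable at $(\delta',\sigma')$. Then, with probability at least $1-(N-1)\alpha$, every maximizer $\hat\imath$ of the scores satisfies $\ell(\hat\imath,i)\le2r$.*

*For rotational alignment, the scores can be taken to be the single correlation (5).*

The proof is in Appendix B. The templates do not depend on $\ell$ or $r$, and the references need not be smooth, generic or asymmetric.

**Remark.** Part 2 is useful when $\alpha$ is small compared with $1/N$. Condition (2) depends on $\sigma$ and $\alpha$ only through $\sigma q$. A comparison with estimators of constant failure probability therefore costs a further factor $O(\sqrt{\log N})$ in the noise.

**Remark.** Contrast transfer functions and colored noise lead to a nondiagonal $H$. Theorem 3.1 remains true for such $H$ if the benchmark must tolerate all signed perturbations $f_i+a$ with $\|a\|_W\le\delta'$. Diagonality is used only to pass from signed perturbations to nonnegative images.

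Without noise, one set of scores works for all deformation sizes at once.

**Theorem 3.2 (Nearest neighbors in any norm).** *Let $f_1,\dots,f_N$ be points of a finite-dimensional normed space $X$. There are affine functions $S_1,\dots,S_N$ on $X$ such that, for every $g\in X$ and every $j$ maximizing $S_j(g)$,*

$$\|g-f_j\|\le(2+8\ln N)\min_i\|g-f_i\|.$$

*In particular, for every image $f$ on $\Omega_L$ there is a template $\psi$ such that, for every image $g$, each maximizer $\hat\theta$ of $\langle R_\theta\psi,g\rangle$ satisfies*

$$W_1(g,R_{\hat\theta}f)\le(2+8\ln L)\min_\theta W_1(g,R_\theta f).$$

The regions on which one affine score is largest form a power diagram [14]. Thus a power diagram approximates the Voronoi diagram of any norm, by a factor that does not depend on the dimension.

**Theorem 3.3 (The logarithm is necessary).** *There is an absolute constant $c>0$ such that, for all large $L$, there are an image $f$ on $\Omega_L$ and a number $\delta>0$ with the following properties.*

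1. *$W_1(R_\theta f,R_{\theta'}f)\ge c\,\delta\ln L$ whenever $\theta\ne\theta'$.*
2. *For any affine scores $(S_\theta)_{\theta\in\mathbb Z_L}$, there are $\theta\ne\theta'$ and an image $g$ with $W_1(g,R_\theta f)\le\delta$ and $S_{\theta'}(g)\ge S_\theta(g)$.*

For this $g$, some maximizer of the scores is at distance at least $(c\ln L-1)\delta$. So the order of the factor in Theorem 3.2 is sharp. Next take $H=I$. Then $\mathbb P\{S_{\theta'}(Y)\ge S_\theta(Y)\}\ge1/2$ at every noise level. Yet all pairs are $(\frac c3\delta\ln L,\sigma')$-resolvable once $\sigma'$ is small. So the order $\log N$ in Theorem 3.1 is also sharp.

Since $W_1\le W_p$, the error bounds of Theorem 3.1 cover $W_p$ deformations, but the benchmark is still that of $W_1$. Several correlations allow us to compete with the $W_p$ benchmark and to remove the logarithm.

**Theorem 3.4 (Constant losses for every $p$).** *Consider rotational alignment with diagonal $H$ and $1\le p\le\infty$. Let $k\ge1$ be an integer and $m=\lfloor L^{1/k}\rfloor+1$. There is an estimator $\hat\theta$ that uses at most $k^2m^2$ precomputed templates and $O(k^2m^2L^2\log L)$ operations per image, with the following property. For all $\theta$ and $g$ in (1), with probability at least $1-(L-1)\alpha$, the pair $(\theta,\hat\theta)$ is not $(10k\delta,6k\sigma)$-resolvable in $W_p$.*

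*On this event, $\ell(\hat\theta,\theta)\le2r$ whenever accuracy $r$ is attainable at $(10k\delta,6k\sigma)$.*

Fixing $k>2/\eta$ gives $O(L^{2+\eta})$ operations. Taking $k=\lceil\log_2L\rceil+1$ gives $m=2$. Table 1 summarizes these cases.

**Table 1.** Rotational alignment under model (1). Losses are relative to the benchmark (2), and costs exclude preprocessing of the reference.

| Method | Deformation model | Cost per image | Loss in $\delta$ | Loss in $\sigma$ |
|---|---|---|---|---|
| All pairwise tests [11] | any $W_p$ | $O(L^3\log L)$ | $1$ | $1$ |
| Theorem 3.1 | $W_1$ | $O(L^2\log L)$ | $8\ln L/\sqrt\varepsilon$ | $1+\varepsilon$ |
| Theorem 3.4 | any $W_p$ | $O(L^{2+\eta})$ | $O(1/\eta)$ | $O(1/\eta)$ |
| Theorem 3.4 | any $W_p$ | $O(L^2\log^3L)$ | $O(\log L)$ | $O(\log L)$ |

## 4 Discussion

For deformations bounded in the earth mover's distance, the price of aligning by one cross-correlation is logarithmic in the deformation size and negligible in the pairwise noise tolerance. All transport computations move into the design of the template. The observed image enters linearly, so negative pixel values need no clipping or renormalization.

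Template design is not known to take near-linear time. The method therefore suits many images aligned to one reference, rather than a single pair. Theorems 3.1 and 3.4 need $\delta$ and $\sigma$, and we do not treat learning the reference from data. Our constants are worst-case bounds, and we report no experiments. It remains open whether polylogarithmically many correlations can achieve constant losses, and whether the template can be found in near-linear time.

## A Three lemmas

A *circulation* on a finite set $V$ is a probability distribution $\lambda$ on ordered pairs of distinct elements, such that $\sum_j\lambda_{ij}=\sum_j\lambda_{ji}$ for all $i$. We call the pairs in its support *edges*. The circulation is *irreducible* if its edges make $V$ strongly connected.

Given vectors $e_{ij}$ on the edges, we say that $(u_i)_{i\in V}$ is *balanced by $e$* if

$$\sum_j\lambda_{ij}(u_i+e_{ij})=\sum_j\lambda_{ji}(u_j+e_{ji})\qquad\text{for all }i\in V. \tag{6}$$

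### A.1 The obstruction to affine scores

**Lemma A.1.** *Let $x_1,\dots,x_N$ lie in a finite-dimensional space $X$. Let $\mathcal E$ be a set of ordered pairs of distinct indices, and let $E_{ij}\subset X$ be nonempty, compact and convex for $(i,j)\in\mathcal E$. At least one of the following holds.*

*(a) There are affine scores with $S_i(x_i+e)>S_j(x_i+e)$ for all $(i,j)\in\mathcal E$ and $e\in E_{ij}$.*

*(b) There are an irreducible circulation on some $V\subset\{1,\dots,N\}$, with edges in $\mathcal E$, and vectors $e_{ij}\in E_{ij}$ that balance $(x_i)_{i\in V}$.*

*Proof.* Let $v_{ij}(e)\in(X\times\mathbb R)^N$ have block $i$ equal to $(x_i+e,1)$, block $j$ equal to $-(x_i+e,1)$, and all other blocks zero. Pairing it with $(\psi_l,b_l)_l$ gives $(S_i-S_j)(x_i+e)$.

The convex hull of all these vectors is compact. If it does not contain $0$, strict separation gives (a).

Otherwise, convexity of each $E_{ij}$ gives $0=\sum\lambda_{ij}v_{ij}(e_{ij})$ for a probability distribution $\lambda$ on $\mathcal E$ and some $e_{ij}\in E_{ij}$. The scalar coordinates say that $\lambda$ is a circulation, and the vector coordinates give (6). Every edge of a circulation lies on a directed cycle, so no edge joins two strongly connected components. Restricting to a component that contains an edge, and normalizing, gives (b). ∎

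### A.2 Localization for circulations

**Lemma A.2.** *Let $\lambda$ be an irreducible circulation on $V$, with $2\le|V|\le N$. Let the vectors $e_{ij}$ lie in a finite-dimensional normed space. Then (6) has a solution $u$, unique up to an additive constant, and*

$$\Big(\sum\lambda_{ij}\|u_i-u_j\|^2\Big)^{1/2}\le8\ln N\,\Big(\sum\lambda_{ij}\|e_{ij}\|^2\Big)^{1/2}. \tag{7}$$

*For a Euclidean norm, $8\ln N$ can be replaced by $2$.*

*Proof.* **Step 1: a formula for $u$.** Let $\mu$ be any strictly positive probability vector on $V$, and define

$$(\mathcal Av)_i=\mu_i^{-1}\sum_j\lambda_{ji}(v_j-v_i).$$

This is an irreducible Markov generator. Since $\lambda$ is a circulation, $\mu$ is invariant, and the adjoint of $\mathcal A$ in $L^2(\mu)$ is obtained by reversing all edges.

Equation (6) reads $-\mathcal Au=w$, where

$$\mu_iw_i=\sum_j\lambda_{ji}e_{ji}-\sum_j\lambda_{ij}e_{ij}.$$

We have $\sum_i\mu_iw_i=0$. Hence the solutions are $\int_0^\infty\exp(t\mathcal A)w\,dt$ plus constants. The equation, and therefore each difference $u_i-u_j$, does not depend on $\mu$.

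Put $P_t(i,k)=\exp(t\mathcal A)_{ik}/\mu_k$. This kernel is positive for $t>0$, has $\mu$-mean one in each variable, and tends to $1$ exponentially fast. We have

$$(\exp(t\mathcal A)w)_i=\sum_{a,b}\lambda_{ab}e_{ab}\big(P_t(i,b)-P_t(i,a)\big).$$

The semigroup identity $P_{2t}(i,b)=\sum_k\mu_kP_t(i,k)P_t(k,b)$ now gives

$$u_i-u_j=2\int_0^\infty\sum_k\mu_k\big(P_t(i,k)-P_t(j,k)\big)\sum_{a,b}\lambda_{ab}e_{ab}\big(P_t(k,b)-P_t(k,a)\big)\,dt. \tag{8}$$

**Step 2: choice of $\mu$.** Set $\beta_{ab}=\|e_{ab}\|$. The case $e=0$ is immediate, so we may assume $\sum\lambda_{ab}\beta_{ab}^2=1$. By duality and continuity, it suffices to prove

$$\sum\lambda_{ij}\gamma_{ij}\|u_i-u_j\|\le8\ln N$$

for all strictly positive weights $\gamma$ with $\sum\lambda_{ij}\gamma_{ij}^2=1$.

Write $\mathbf 1_i$ for the unit mass at $i$, and define probability vectors

$$\mu^\gamma=\sum\lambda_{ij}\gamma_{ij}^2\frac{\mathbf 1_i+2\,\mathbf 1_j}3,\qquad\mu^\beta=\sum\lambda_{ab}\beta_{ab}^2\frac{2\,\mathbf 1_a+\mathbf 1_b}3.$$

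Choose $\mu=(\mu^\gamma+\mu^\beta)/2$, which is strictly positive. By (8),

$$\sum\lambda_{ij}\gamma_{ij}\|u_i-u_j\|\le2\sum_k\mu_k\int_0^\infty A_t(k)B_t(k)\,dt, \tag{9}$$

where

$$A_t(k)=\sum\lambda_{ij}\gamma_{ij}|P_t(i,k)-P_t(j,k)|,\qquad B_t(k)=\sum\lambda_{ab}\beta_{ab}|P_t(k,a)-P_t(k,b)|.$$

**Step 3: entropy.** Fix $k$ and let $v=P_t(\cdot,k)$, so that $\dot v=\mathcal Av$. The entropy $h(t)=\sum_i\mu_iv_i\ln v_i$ satisfies $h(0)=\ln(1/\mu_k)$ and $h(\infty)=0$. Put $D(x,y)=x\ln(x/y)-x+y$. Because $\lambda$ has equal marginals,

$$-h'(t)=\sum\lambda_{ij}(v_j-v_i)\ln v_j=\sum\lambda_{ij}D(v_i,v_j).$$

We use the inequality

$$(x-y)^2\le\tfrac23(x+2y)D(x,y).$$

To check it, scale to $y=1$. The function $2(x+2)D(x,1)-3(x-1)^2$ and its derivative vanish at $1$, and its second derivative is $4(\ln x+1/x-1)\ge0$.

Cauchy–Schwarz and $\mu^\gamma\le2\mu$ give

$$A_t(k)^2\le2\langle\mu^\gamma,v\rangle\,(-h'(t))\le-4h'(t).$$

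Thus $\int_0^\infty A_t(k)^2dt\le4\ln(1/\mu_k)$. The function $P_t(k,\cdot)$ evolves by the adjoint generator. The same argument with reversed edges and $\mu^\beta\le2\mu$ gives $\int_0^\infty B_t(k)^2dt\le4\ln(1/\mu_k)$.

The right side of (9) is therefore at most $8\sum_k\mu_k\ln(1/\mu_k)\le8\ln N$.

**Step 4: the Euclidean case.** Pair (6) with $u_i$ and sum over $i$. This gives $\sum\lambda_{ij}\langle u_i+e_{ij},u_i-u_j\rangle=0$. Using the equal marginals again,

$$\tfrac12\sum\lambda_{ij}\|u_i-u_j\|^2=-\sum\lambda_{ij}\langle e_{ij},u_i-u_j\rangle.$$

Cauchy–Schwarz completes the proof. ∎

### A.3 Separating transport from intensity changes

**Lemma A.3.** *Let $y_0,\dots,y_n$ be nonnegative vectors on $\Omega$, with $y_0,y_n\in\mathcal P$. Suppose that each step $y_{l-1}\to y_l$ is designated either a transport step, between vectors of equal mass, or an intensity step. Let $d$ be the sum of $W_p(y_{l-1},y_l)$ over the transport steps. Then there are images $g,g'$ with $W_p(g,y_0)\le d$, $W_p(g',y_n)\le d$, and*

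$$|g-g'|\le\sum_{\text{intensity steps}}|y_l-y_{l-1}|\qquad\text{at every pixel.}$$

*Proof.* We construct weighted trajectories, each alive on an interval of times, so that their positions at time $l$ have distribution $y_l$.

At a transport step, move the living trajectories according to an optimal coupling, splitting their weights as needed. At an intensity step, end weight $(y_{l-1}-y_l)_+(x)$ and start weight $(y_l-y_{l-1})_+(x)$ at each pixel $x$. All other trajectories stay in place. By Minkowski's inequality, the length of a trajectory has $L^p$ norm at most $d$ with respect to these weights.

Call a trajectory *initial* if it is alive at time $0$, and *final* if it is alive at time $n$. Let $g$ be the distribution of the last positions of the initial trajectories. Define $g'$ from the final trajectories, using the last position if the trajectory is also initial and the first position otherwise.

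Both $g$ and $g'$ have mass one, and the trajectories give couplings that prove the two transport bounds. Trajectories that are both initial and final cancel in $g-g'$. What remains is part of the ended weight minus part of the started weight, which gives the pointwise bound. ∎

## B Proof of Theorems 3.1 and 3.2

### B.1 Proof of Theorem 3.1

Put $s=\sigma q$. We apply Lemma A.1 with $x_i=Hf_i$, the set $\mathcal E$ of Section 2.2, and

$$E_{ij}=\{Ha+z:\ a\in X_0,\ \|a\|_W\le\delta,\ \|z\|_2\le s\}.$$

The support function of this symmetric set is $\delta\operatorname{Lip}(H^\top\psi)+s\|\psi\|_2$. After scaling the scores, alternative (a) is therefore exactly (4). We rule out (b).

Suppose that (b) holds, with $e_{ij}=Ha_{ij}+z_{ij}$. Let $u^a$ be balanced by $a$ in $X_0$, and let $u^z$ be balanced by $z$. Both $Hu^a+u^z$ and $x$ are balanced by $e$. By uniqueness, on every edge,

$$H(f_i-f_j)=H(u_i^a-u_j^a)+(u_i^z-u_j^z).$$

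Lemma A.2 gives

$$\sum\lambda_{ij}\|u_i^a-u_j^a\|_W^2\le(8\delta\ln N)^2,\qquad\sum\lambda_{ij}\|u_i^z-u_j^z\|_2^2\le4s^2.$$

By Markov's inequality, the edges with $\|u_i^a-u_j^a\|_W>\delta'$ have weight at most $\varepsilon$. The edges with $\|u_i^z-u_j^z\|_2\ge2(1+\varepsilon)s$ have weight at most $(1+\varepsilon)^{-2}$.

For $0<\varepsilon\le1/2$, these two bounds sum to less than one. Hence some pair $(i,j)\in\mathcal E$ satisfies

$$f_i-f_j=a+w,\qquad\|a\|_W\le\delta',\qquad\|Hw\|_2<2\sigma'q. \tag{10}$$

If signed perturbations are allowed in the benchmark, then $f_i-a$ and $f_j$ already contradict resolvability, for any $H$. This proves the second remark after Theorem 3.1.

To obtain nonnegative images, write $w=w_+-w_-$ and apply Lemma A.3 to

$$f_i,\qquad f_i+w_-,\qquad f_j+w_+,\qquad f_j.$$

The two middle vectors differ by $a$, so the middle step is a transport step of cost at most $\delta'$. The other two are intensity steps. We obtain images $g,g'$ within $\delta'$ of $f_i,f_j$, with $|g-g'|\le|w|$ at every pixel. Since $H$ is diagonal,

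$$\Delta_{\delta'}(f_i,f_j)\le\|H(g-g')\|_2\le\|Hw\|_2<2\sigma'q.$$

This contradicts $(i,j)\in\mathcal E$. Thus (4) has a solution.

Now let $W_1(g,f_i)\le\delta$ and $(i,j)\in\mathcal E$. By (4),

$$(S_i-S_j)(Hg)>\sigma q\|\psi_{ij}\|_2.$$

The noise adds a centered Gaussian variable with standard deviation $\sigma\|\psi_{ij}\|_2$, which proves part 1. Part 2 follows from (3) and a union bound over $j$. The last assertion follows from the averaging in Section 2.3. ∎

### B.2 Proof of Theorem 3.2

Put $\kappa=8\ln N$. Apply Lemma A.1 with $x_i=f_i$ and $\mathcal E=\{(i,j):f_i\ne f_j\}$. Let $E_{ij}$ be the closed ball about $0$ of radius $\|f_i-f_j\|/(\kappa+1)$.

Under (b), inequality (7) would bound the positive number $(\sum\lambda_{ij}\|f_i-f_j\|^2)^{1/2}$ by $\kappa/(\kappa+1)$ times itself. Hence (a) holds.

Let $f_i$ be nearest to $g$, and let $j$ maximize the scores at $g$. If $f_j=f_i$, there is nothing to prove. Otherwise (a) forces $g-f_i\notin E_{ij}$, and so

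$$\|g-f_j\|\le\|g-f_i\|+\|f_i-f_j\|\le(\kappa+2)\|g-f_i\|.$$

For images, subtract the uniform image and work in $(X_0,\|\cdot\|_W)$. The inequalities in (a) are preserved by averaging over rotations, which gives one template. ∎

## C Proof of Theorem 3.3

The example comes from the square grid, where the logarithm in (7) is known to occur [12, 13]. Let

$$M=\lfloor\sqrt L\rfloor,\qquad n=M/20,\qquad U=\{1,-1,\mathrm i,-\mathrm i\}.$$

**Step 1: an almost holomorphic function.** On the Gaussian integers, define $u(0)=0$ and

$$u(x)=\frac{\chi(|x|/n)}x,\qquad\chi(r)=\min\{1,(2-2r)_+\}.$$

Write $T_\tau u(x)=u(x-\tau)$, and put

$$v_1=T_1u+\mathrm i(u-T_{-\mathrm i}u),\qquad v_{\mathrm i}=T_{\mathrm i}u-\mathrm i(u-T_{-1}u),\qquad v_{-1}=v_{-\mathrm i}=u.$$

Since translations commute, direct expansion gives

$$\sum_{\tau\in U}(I-T_{-\tau})v_\tau=0. \tag{11}$$

We estimate $v_\tau-u$ in three regions.

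- For $2\le|x|\le n/2-1$, the function $u$ agrees with the holomorphic function $1/x$ at all points involved. The first-order Taylor terms cancel, leaving $O(|x|^{-3})$.
- For $n/2-1<|x|\le n+1$, differences of $u$ at neighboring points are $O(n^{-2})$, and there are $O(n^2)$ such points.
- For $|x|<2$ the values are bounded, and for $|x|>n+1$ they vanish.

Thus $\|v_\tau-u\|_1\le C$ for an absolute constant $C$.

**Step 2: wrapping onto a circle.** Define the homomorphism

$$\pi(x_1+\mathrm ix_2)=x_1+Mx_2\pmod L.$$

If $|x|<M/2$ and $\pi(x)=0$, then $|x_1+Mx_2|<L$. This forces $x_1+Mx_2=0$, and hence $x=0$. In particular, $\pi$ is injective on $\{|x|\le n\}$.

Let a bar denote push-forward by $\pi$. It turns $T_\tau$ into $R_{\pi(\tau)}$ and does not increase $\ell^1$ norms. We claim that, for large $L$ and an absolute constant $c_1>0$,

$$\|\bar u-R_t\bar u\|_1\ge c_1\ln L\qquad\text{for all }t\ne0. \tag{12}$$

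Consider the points $x$ with $1\le|x|\le n/16$. First suppose that $t=\pi(\tau)$ with $|\tau|\le n/4$. For $x\ne\tau$, the modulus of $\bar u-R_t\bar u$ at $\pi(x)$ is

$$\frac{|\tau|}{|x|\,|x-\tau|}\ge\frac1{|x|(|x|+1)}.$$

If there is no such $\tau$, then $\pi(x)-t$ has no preimage of modulus at most $3n/16$. Hence

$$|\bar u(\pi(x)-t)|\le\frac{16}{3n}\le\frac1{3|x|},$$

and the same lower bound holds. Summing over $x$ proves (12).

**Step 3: embedding in images.** For $v\in\mathbb C^{\mathbb Z_L}$, let $Jv$ equal $\operatorname{Re}v$, $-\operatorname{Re}v$, $\operatorname{Im}v$, $-\operatorname{Im}v$ on the four outer rings of $\Omega_L$, in that order, and zero elsewhere. The map $J$ is real-linear and commutes with rotations. For $L\ge8$,

$$\|Jv\|_W=\frac{\|\operatorname{Re}v\|_1+\|\operatorname{Im}v\|_1}L. \tag{13}$$

Radial moves give the upper bound. For the lower bound, distinct pixels on these rings are at least $1/L$ apart. The function $\operatorname{sign}(Jv)/(2L)$ is therefore 1-Lipschitz on them, and it extends to a 1-Lipschitz function on $\Omega_L$.

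Let $f_*$ be the uniform image. Choose $\xi>0$ so small that

$$f=f_*+\xi J\bar u,\qquad g_\tau=f_*+\xi J\bar v_\tau\quad(\tau\in U)$$

are nonnegative. Put $\delta=\sqrt2\,C\xi/L$. Then $W_1(g_\tau,f)\le\delta$, and (12) and (13) give part 1.

Suppose that part 2 fails for the scores $S_\theta=\langle\psi_\theta,\cdot\rangle+b_\theta$. Then

$$S_\theta(R_\theta g_\tau)>S_{\theta+\pi(\tau)}(R_\theta g_\tau)\qquad\text{for all }\theta\in\mathbb Z_L,\ \tau\in U.$$

Sum these inequalities. The offsets cancel, leaving

$$\Big\langle\sum_\theta R_{-\theta}\psi_\theta,\ \sum_{\tau\in U}(I-R_{-\pi(\tau)})g_\tau\Big\rangle>0.$$

The second vector is zero by (11), a contradiction. ∎

## D Proof of Theorem 3.4

Put $s=\sigma q$. For $x\in\mathcal P$, define

$$\mathcal O(x)=\{Hg+z:\ g\in\mathcal P,\ W_p(g,x)\le\delta,\ \|z\|_2\le s\}.$$

The set $\{(x,y):y\in\mathcal O(x)\}$ is compact and convex, since mixing couplings preserves the transport constraint. In particular, $\mathcal O(C)=\bigcup_{x\in C}\mathcal O(x)$ is compact and convex whenever $C$ is.

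Say that two images are *linked* if their sets $\mathcal O$ intersect. Let $\rho(x,x')$ be the least number of links in a chain from $x$ to $x'$, possibly infinite. This distance is invariant under rotations. Its balls $B(x,r)$ are compact and convex, because they are projections of compact convex sets of chains.

For a vector $\psi$, let $I_\psi(x)$ be the interval $\{\langle\psi,y\rangle:y\in\mathcal O(x)\}$.

### D.1 Blocking short chains

**Lemma D.1.** *If $\rho(x,x')>r\ge1$, there are vectors $\psi_1,\dots,\psi_r$ with the following property. No sequence of images $x=x_0,\dots,x_r=x'$ satisfies $I_{\psi_l}(x_{l-1})\cap I_{\psi_l}(x_l)\ne\emptyset$ for every $l$.*

*Proof.* We construct compact convex sets $C_l$ disjoint from $B(x',r-l)$, starting with $C_0=\{x\}$.

For $l<r$, the sets $\mathcal O(C_l)$ and $\mathcal O(B(x',r-l-1))$ are disjoint. Choose $\psi_{l+1}$ and $c_{l+1}$ so that $\langle\psi_{l+1},\cdot\rangle$ is at most $c_{l+1}$ on the first set and greater than $c_{l+1}$ on the second. Put

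$$C_{l+1}=\{y\in\mathcal P:\min I_{\psi_{l+1}}(y)\le c_{l+1}\}.$$

This set is compact and convex, contains $C_l$, and is disjoint from $B(x',r-l-1)$.

A sequence as in the statement would satisfy $x_l\in C_l$ for all $l$, by induction. This is impossible because $x'\notin C_r$. ∎

### D.2 Constructing the bank

A *bank* is a finite set of vectors closed under rotations. It defines a rotation-invariant graph on $\mathbb Z_L$. Two poses $\theta,\theta'$ are adjacent if $I_\psi(f_\theta)$ meets $I_\psi(f_{\theta'})$ for every $\psi$ in the bank. Each pose is adjacent to itself, and enlarging the bank only removes edges.

We use a ball-growing argument of the kind introduced in [15]. Start with the empty bank and its graph $\Gamma_0$. In round $j=1,\dots,k$, choose a maximal set $T$ of neighbors of $0$ in $\Gamma_{j-1}$ such that

$$\rho(f_t,f_{t'})>2k\qquad\text{for distinct }t,t'\in T.$$

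If $|T|<m$, stop. Otherwise select $m$ elements of $T$. For each pair of them, add to the bank the $2k$ vectors given by Lemma D.1, together with their rotations. Call the new graph $\Gamma_j$.

Let $V_j(r)$ be the size of a ball of radius $r$ in $\Gamma_j$. By invariance, it does not depend on the center. The selected poses are more than $2k$ apart in $\Gamma_j$, so their balls of radius $k-j$ are disjoint. These balls all lie in the $\Gamma_{j-1}$-ball of radius $k-j+1$ about $0$. Hence

$$m\,V_j(k-j)\le V_{j-1}(k-j+1).$$

Completing all $k$ rounds would give $m^k\le V_0(k)\le L$, which is false. So the construction stops in some round, with $|T|<m$.

For each $t\in T$ with $\rho(f_0,f_t)>2k+1$, the sets $\mathcal O(f_0)$ and $\mathcal O(B(f_t,2k))$ are disjoint. Add one vector that strictly separates them, together with its rotations. Up to rotation, the number of templates is now at most

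$$(k-1)\binom m2\,2k+(m-1)\le k^2m^2.$$

Let $\theta$ be adjacent to $0$ in the final graph. By maximality of $T$, we have $\rho(f_\theta,f_t)\le2k$ for some $t\in T$. The last additions force $\rho(f_0,f_t)\le2k+1$ for this $t$. Thus, by invariance, all adjacent poses satisfy

$$\rho(f_\theta,f_{\theta'})\le4k+1\le5k.$$

Each link consists of two transport steps of cost at most $\delta$ and one intensity step $w$ with $\|Hw\|_2\le2s$. Lemma A.3 and the diagonality of $H$ give

$$\Delta_{10k\delta}(f_\theta,f_{\theta'})\le10ks<2(6k\sigma)q.$$

Therefore adjacent poses are not $(10k\delta,6k\sigma)$-resolvable.

### D.3 The estimator

For each nonadjacent pair of poses, store a vector $\psi$ from the bank for which the two intervals are disjoint, and a threshold strictly between them. Given $Y$, compare $\langle\psi,Y\rangle$ with the threshold, breaking ties arbitrarily. The pose whose interval lies on the opposite side *loses* this test. Return a pose that loses no test, or any pose if there is none.

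The correlations take $O(k^2m^2L^2\log L)$ operations, and the comparisons take $O(L^2)$.

For the true pose $\theta$, the interval $I_\psi(f_\theta)$ contains both points $\langle\psi,Hg\rangle\pm\sigma q\|\psi\|_2$. So $\theta$ loses any given test with probability at most $\alpha$. With probability at least $1-(L-1)\alpha$, it loses none.

On that event, every pose not adjacent to $\theta$ loses to it, so the output is adjacent to $\theta$. This proves the first assertion. The second follows from (3). ∎
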